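# The Worst-Case Selection Cost of Data Fission in Gaussian Growth Curve Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data fission keeps every participant in both stages of a post-selection analysis and is widely regarded as more efficient than data splitting. The theory behind this view compares Fisher information and says little about variable selection. We study selection in the Gaussian growth curve model with $N$ i.i.d. participants, known covariance, at least three covariates and unrestricted mean functions. The effective sample size of a randomization is the largest $n$ such that every selector using $n$ unperturbed participants can be matched in expected F1 score, up to a small fixed tolerance, in every population. Splitting keeps a constant fraction of $N$. Fission with noise parameter $\tau$ keeps at most order $N^{1/(1+\tau^2)}$, which is $\sqrt N$ for the balanced choice. A fission with two noise levels retains exact inference and reaches order $N/\{\log N(\log\log N)^2\}$. This order is optimal among all randomizations that leave a conditionally unbiased inference response with bounded average variance inflation. The results are worst-case, and the matching selectors need not be computationally efficient.

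## 1 Introduction

### 1.1 Variable Selection and Data Fission in Growth Curve Models

Longitudinal studies often screen many baseline covariates for association with the level and slope of a trajectory, and then report confidence intervals for those retained. When the screening uses trees or neural networks, the selection event is intractable. The information used for selection must then be separated in advance from the information used for inference.

Data splitting does this by dividing the participants (Cox, 1975). Data fission adds Gaussian noise to the response for selection and subtracts a multiple of the same noise for inference (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025). Lei, Zhang and Cao (2026) developed fission for growth curve models with unrestricted mean functions and arbitrary selectors. With known covariance, it gives exact inference for projection parameters defined by the full cohort.

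### 1.2 Comparisons with Data Splitting and the Remaining Gap

The main argument for fission is efficiency. Rasines and Young (2023, Proposition 1) proved that it improves on a matched splitting rule for convex increasing criteria of the inverse Fisher information. They noted that the consequences for selection are harder to identify, and studied them by simulation. Lei, Zhang and Cao (2026) also used simulation and generally found higher F1 scores under fission. Neufeld, Perry and Witten (2026) review these methods.

Fisher information describes local changes in a mean that is otherwise known. A flexible selector faces a different problem, because it may have to detect that a covariate matters when the mean function cannot be estimated. This leaves two questions. How much selection ability can fission destroy? How much must any method give up to obtain inference of the kind that fission provides?

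### 1.3 A Criterion for the Selection Stage

Fission is meant to work with any selector, so we judge it against every selector. We call the selection data *worth $n$ participants* if any F1 performance attainable from $n$ unperturbed participants is also attainable from those data, up to a tolerance, in all populations at once. The largest such $n$ is the effective sample size. This is a comparison of experiments in the sense of Le Cam (1964), restricted to variable selection.

### 1.4 Main Results

We assume Gaussian outcomes, known covariance, i.i.d. participants and unrestricted means with $p\ge3$ covariates. Put
$$L_N=\log N\,(\log\log N)^2 .$$

1. The effective sample size of standard fission lies between $N^{1/(2+2\tau^2)-o(1)}$ and a constant times $N^{1/(1+\tau^2)}$ (Theorem 3.1). Splitting with the same Fisher information keeps $N/(1+\tau^2)$.
2. Giving a small random subset of participants very little noise raises the effective sample size to order $N/L_N$. The target is unchanged, inference remains exact, and the average variance does not increase (Theorem 4.1).
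3. No randomization that leaves a conditionally unbiased inference response with bounded average variance inflation exceeds order $N/L_N$ (Theorem 4.2). This includes non-Gaussian and nonlinear randomizations, and those that act jointly across participants.

The bounds are uniform in $p$.

Several ingredients are borrowed. Deconvolution kernels and oscillating alternatives are classical (Stefanski and Carroll, 1990; Fan, 1991), as is the benefit of unequal noise levels in deconvolution (Delaigle and Meister, 2008). Natarajan et al. (2013) correct a loss function for label noise, and Lou, Bresler and Pananjady (2024) use signed kernels to transform one noise model into another. We apply such a correction to an entire $n$-sample selector and control its variance through the decomposition of Hoeffding (1948). Hiding a mixing distribution in a rough function is a familiar device (Robins and Ritov, 1997).

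The iterated logarithm is related to polynomial approximation with an exponential weight (Nevai and Totik, 1986; Bizeul and Klartag, 2025), and our use of a conformal map follows the complex-analytic approach to that problem. A factor of the same form appears in an upper bound of Chen and Wu (2026) for empirical Bayes regret.

## 2 Model Framework and Selection Criterion

### 2.1 Growth Curve Model

Participant $i$ has covariates $X_i\in\mathbb R^p$ and a vector $t_i$ of observation times, at least two of them distinct. Let $Z_i=(1,t_i)$, and write $\mathcal D_N=\{X_i,t_i:i\le N\}$ for the design.

**Assumption 1.** The participants are i.i.d., $p\ge3$, and
$$Y_i\mid X_i,t_i\sim N\{Z_im(X_i),\Sigma_i\},\qquad \Sigma_i=Z_iDZ_i^\top+\sigma^2I .$$
The positive definite matrix $D$ and the variance $\sigma^2>0$ are known. The measurable function $m=(m_1,m_2)^\top$ and the law of $(X_i,t_i)$ are unrestricted.

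A *population* is a choice of $m$ and of that law. Its *active set* $S_0$ consists of the coordinates on which $m$ depends. Define
$$A_i=Z_i^\top\Sigma_i^{-1}Z_i,\qquad G_i=A_i^{-1/2}Z_i^\top\Sigma_i^{-1}Y_i,\qquad \nu_i=A_i^{1/2}m(X_i).\tag{1}$$
Given the design, $G_i\sim N(\nu_i,I_2)$. The residual $Y_i-Z_iA_i^{-1/2}G_i$ is independent of $G_i$ and has a known law, so $G_i$ is sufficient.

A working model $M$ has intercept covariates $M_I$ and slope covariates $M_S$. Its design block is
$$X_{i,M}=Z_i\begin{pmatrix}1&X_{i,M_I}^\top&0&0\\0&0&1&X_{i,M_S}^\top\end{pmatrix}.$$
Let $X_M,\mu,\Sigma$ be the stacked design, mean and covariance. When $X_M$ has full column rank, the design-conditional target of Lei, Zhang and Cao (2026) is
$$\beta_M^D=H_M^{-1}X_M^\top\Sigma^{-1}\mu,\qquad H_M=X_M^\top\Sigma^{-1}X_M .$$
It is linear in $\nu=(\nu_1,\dots,\nu_N)$.

### 2.2 Effective Sample Size

A *selector* is a measurable, possibly randomized, map from data to subsets of $\{1,\dots,p\}$. We score it by
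$$F_1(S,J)=\frac{2|S\cap J|}{|S|+|J|},\qquad F_1(\emptyset,\emptyset)=1 .$$
A *randomization* $\mathcal R$ is a Markov kernel that takes $(\mathcal D_N,Y)$ to selection data $U$ in a standard Borel space. The selection stage sees $(\mathcal D_N,U)$.

**Definition 2.1.** The effective sample size $n_\epsilon(\mathcal R)$ is the largest $n\le N$ with the following property. For every selector $\mathcal S$ based on $n$ unperturbed participants, there is a selector $\mathcal S'$ based on $(\mathcal D_N,U)$ such that
$$\mathbb E F_1(\mathcal S',S_0)\ge \mathbb E F_1(\mathcal S,S_0)-\epsilon\quad\text{in every population.}$$

A selector may ignore participants, so failure at one $n$ implies failure at every larger $n$. Throughout, $\epsilon\in(0,1/10]$ is fixed.

**Example 2.1 (Data splitting).** If $U$ contains the outcomes of $n$ randomly chosen participants, then $n_\epsilon\ge n$. One takes $\mathcal S'=\mathcal S$.

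## 3 Data Fission with a Constant Noise Level

### 3.1 The Construction

Standard fission, denoted by $\mathcal R_\tau$, draws independent $W_i\sim N(0,\Sigma_i)$ and sets
$$Y_i^{\rm sel}=Y_i+\tau W_i,\qquad Y_i^{\rm inf}=Y_i-\tau^{-1}W_i,\qquad U=Y^{\rm sel}.$$
Selection receives the fraction $1/(1+\tau^2)$ of the Fisher information, and the inference variance is multiplied by $1+\tau^{-2}$.

### 3.2 Polynomial Loss in the Selection Stage

**Theorem 3.1.** Under Assumption 1, for fixed $\tau>0$ and $N\to\infty$,
$$N^{1/(2+2\tau^2)-o(1)}\le n_\epsilon(\mathcal R_\tau)\le C_\tau N^{1/(1+\tau^2)} .$$
Both bounds are uniform in $p$.

Under splitting, the number $1+\tau^2$ divides the sample size. Under fission, in the worst case, it divides the exponent. At $\tau=1$, splitting is worth at least $\lfloor N/2\rfloor$ participants and fission is worth $O(\sqrt N)$.

The upper bound comes from a correctly specified model with only two active covariates. A binary covariate affects the slope through its interaction with a continuous covariate whose effect is too rough to estimate. The two levels of the binary covariate then have outcome densities that differ by a small oscillation. Added Gaussian noise raises the amplitude of that oscillation to approximately the power $1+\tau^2$. The proof is in Appendix B.3.

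## 4 Optimal Randomization for Selection

### 4.1 Two-Level Data Fission

Fix a variance budget $w>0$ and a share $\gamma\in(0,1)$. Standard fission has $w=\tau^{-2}$. Put
$$\ell=2\log N,\qquad \tau_*^2=\frac1{\ell\log^2\ell},\qquad N_*=\lfloor\gamma wN\tau_*^2\rfloor .$$
Choose $N_*$ participants uniformly at random and give them $\tau_i=\tau_*$. Give the others $\tau_i^2=1/\{(1-\gamma)w\}$. Two-level fission, denoted by $\mathcal R_*$, is
$$Y_i^{\rm sel}=Y_i+\tau_iW_i,\qquad Y_i^{\rm inf}=Y_i-\tau_i^{-1}W_i,\qquad U=(Y^{\rm sel},\tau_1,\dots,\tau_N).$$
The decomposition of Rasines and Young (2023) already allows unequal noise variances. What is new here is this choice of variances and its guarantee for selection.

**Theorem 4.1.** Under Assumption 1, the following hold for all $N\ge N_0(w,\gamma,\epsilon)$.

(a) For every full-rank $M$, the estimator $\widehat\beta_M=H_M^{-1}X_M^\top\Sigma^{-1}Y^{\rm inf}$ satisfies
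$$\widehat\beta_M\mid U,\mathcal D_N\sim N(\beta_M^D,V_M),\qquad V_M=H_M^{-1}\Big\{\sum_i(1+\tau_i^{-2})X_{i,M}^\top\Sigma_i^{-1}X_{i,M}\Big\}H_M^{-1}.$$
For each fixed $M$, $\mathbb E(V_M\mid\mathcal D_N)\preceq(1+w)H_M^{-1}$.

(b) For an absolute constant $c_0>0$,
$$n_\epsilon(\mathcal R_*)\ge c_0\,\epsilon^2\gamma w\,N/L_N .$$

Part (a) gives exact confidence intervals after any selector. Adding further noise to the $N_*$ lightly perturbed participants reproduces standard fission with budget $(1-\gamma)w$. Thus, for small $\gamma$, little is given up on problems where standard fission already works well.

### 4.2 Optimality among All Randomizations

We now allow any randomization that supports inference in one of the following two senses.

**Assumption 2.** Along with $U$, the randomization produces an inference response $Y^{\rm inf}$. Let $\widetilde G$ be computed from $Y^{\rm inf}$ as in (1). For every design and every $m$,
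$$\mathbb E(\widetilde G\mid U,\mathcal D_N)=\nu,\qquad \mathbb E(\|\widetilde G-\nu\|^2\mid\mathcal D_N)\le2N(1+w).$$

**Assumption 3.** We have $p\ge N^3$. For every full-rank model with $M_I=M_S=\{j\}$, the randomization produces an estimator $\widehat\beta_M$ such that, for every design and every $m$,
$$\mathbb E(\widehat\beta_M\mid U,\mathcal D_N)=\beta_M^D,\qquad \operatorname{Var}(\widehat\beta_M\mid\mathcal D_N)\preceq(1+w)H_M^{-1}.$$

Standard fission with $\tau^{-2}=w$ and two-level fission both satisfy Assumption 2. They also satisfy Assumption 3 when $p\ge N^3$.

**Theorem 4.2.** Under Assumption 1, there is an absolute constant $C_0$ such that, for $N\ge N_0(w)$, every randomization satisfying Assumption 2 or Assumption 3 has
$$n_\epsilon(\mathcal R)\le C_0\,wN/L_N .$$

**Corollary 4.3.** Under Assumption 1, for fixed $w$ and $\epsilon$, the largest effective sample size among randomizations satisfying Assumption 2 has exact order
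$$\frac{N}{\log N\,(\log\log N)^2}.$$
The same holds for Assumption 3. Two-level fission attains this order.

Informally, $N$ participants can reveal features of the outcome density at frequencies up to order $\sqrt{L_N}$. Preserving frequency $\omega$ for one participant adds order $\omega^2$ to that participant's inference variance. A total budget of order $wN$ therefore pays for order $wN/L_N$ participants. Appendices B.4 and B.5 give the proofs.

## 5 Discussion

Matching Fisher information does not match selection ability. With unrestricted means, fission at a constant noise level can lose a power of the sample size. Spreading the same variance budget unevenly removes all of this loss except the factor $L_N$, and Assumption 2 or 3 makes that factor unavoidable. Data splitting escapes the bound because its design-conditional inference concerns the held-out participants rather than the full cohort.

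These conclusions are compatible with simulations that favor fission. Those simulations use particular selectors and smooth mean functions, whereas the effective sample size protects against all selectors and all means.

Several questions remain open. Theorem 3.1 determines the exponent for constant noise only within a factor of two. The matching selector is a U-statistic of high order, and we have no efficient implementation. We also have not treated estimated covariance.

# Appendix

## A Discussion of Assumptions

Assumption 1 is the known-covariance model of Lei, Zhang and Cao (2026) with i.i.d. participants. Our negative results use mean functions that depend on $N$ and are neither smooth nor uniformly bounded. They do not claim a loss within a fixed parametric or smoothness class.

Assumption 2 asks only for conditional unbiasedness and an average variance bound. It does not require independence or normality of the inference response. Conditioning on $U$ is natural because an arbitrary selector may choose a target on any event determined by $U$.

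Assumption 3 asks for unbiased estimates of the projection targets alone, at the price of a large $p$. We make no optimality claim when $p$ is small and only those targets are protected, or for procedures not based on conditionally unbiased estimates.

## B Proofs

### B.1 Notation

Let $\phi_u$ be the centered normal density with variance $u$ in each coordinate, and let $\phi=\phi_1$. Let $\mathrm{La}_b(y)=(b/2)e^{-b|y|}$ and $\kappa=1+\tau^2$. Constants $C$ may change from line to line and are absolute unless stated otherwise.

For a finite signed measure $k$, put $\mathcal K\psi(u)=\int\psi(u+z)\,k(dz)$. We call $k$ a *$(\kappa,\Lambda,\delta)$-filter* if $\varpi=k*\phi_\kappa$ is a probability density, $\|\varpi-\phi\|_1\le\delta$, and
$$\int(\mathcal K\psi)^2\phi_\kappa\le\Lambda\int\psi^2\varpi\quad\text{for all bounded measurable }\psi.\tag{2}$$
A filter has total mass one. Hence $\mathcal K1=1$ and $\Lambda\ge1$. Also,
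$$\int(\mathcal K\psi)\phi_\kappa=\int\psi\varpi.\tag{3}$$

### B.2 Auxiliary Results

**Lemma B.1 (Transfer of a selector).** Suppose that a $(\kappa,\Lambda,\delta)$-filter on $\mathbb R^2$ exists and that $K\ge\Lambda n$. For every selector $\mathcal S$ on $n$ unperturbed participants, there is a selector $\mathcal S'$ on $K$ participants fissioned at level $\tau$ such that, in every population and for every set $J$,
$$|\mathbb EF_1(\mathcal S',J)-\mathbb EF_1(\mathcal S,J)|\le\sqrt{\Lambda n/K}+n\delta .$$

*Proof.* For nonempty $S$ and $J$,
$$F_1(S,J)=2\sum_{j=1}^p\int_0^\infty1\{j\in S\}e^{-u|S|}\,1\{j\in J\}e^{-u|J|}\,du .$$
Thus $F_1(S,J)=\langle\mathbf e(S),\mathbf e(J)\rangle$ for unit vectors $\mathbf e(S)$ in a finite-dimensional Hilbert space, where $\mathbf e(\emptyset)$ is orthogonal to the others.

Let $o_i=(X_i,t_i,G_i)$, and let $\Gamma(o_1,\dots,o_n)$ be the symmetrization of $\mathbb E\{\mathbf e(\mathcal S)\mid o_1,\dots,o_n\}$. By sufficiency, $\Gamma$ does not depend on the population. It satisfies $\|\Gamma\|\le1$.

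Write $\mathbb E_\varpi$ for expectation when $G_i-\nu_i$ has density $\varpi$ instead of $\phi$. Under this law, the Hoeffding decomposition is
$$\Gamma=\sum_{V\subseteq\{1,\dots,n\}}\Gamma_{|V|}(o_V),\qquad \sum_{j=0}^n\binom nj\mathbb E_\varpi\|\Gamma_j\|^2\le1 .$$
Each $\Gamma_j$ with $j\ge1$ is bounded and has mean zero in each argument.

Let $\mathcal K$ act on the $G$ coordinate. Define $\widehat\Gamma$ as the average of $\mathcal K^{\otimes n}\Gamma$ over all $n$-subsets of the $K$ fissioned participants, whose standardized responses are $N(\nu_i,\kappa I_2)$. Because $\mathcal K1=1$,
$$\widehat\Gamma-\Gamma_0=\sum_{j=1}^n\binom nj\binom Kj^{-1}\sum_{|V|=j}(\mathcal K^{\otimes j}\Gamma_j)(o^{\rm sel}_V).$$
By (3), each summand has mean zero in each of its arguments, so the summands are orthogonal. Applying (2) to one argument at a time gives $\mathbb E\|\mathcal K^{\otimes j}\Gamma_j\|^2\le\Lambda^j\mathbb E_\varpi\|\Gamma_j\|^2$. Since $\binom nj/\binom Kj\le(n/K)^j$,
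$$\mathbb E\|\widehat\Gamma-\Gamma_0\|^2\le\sum_{j=1}^n\Big(\frac{\Lambda n}K\Big)^j\binom nj\mathbb E_\varpi\|\Gamma_j\|^2\le\frac{\Lambda n}K .$$
Moreover, $\|\Gamma_0-\mathbb E\,\mathbf e(\mathcal S)\|\le\|\varpi^{\otimes n}-\phi^{\otimes n}\|_1\le n\delta$.

Project $\widehat\Gamma$ onto the convex hull of the vectors $\mathbf e(S)$. The hull contains $\mathbb E\,\mathbf e(\mathcal S)$, so the distance to that point does not increase. Write the projection as a convex combination, using the weights of least Euclidean norm, and draw $\mathcal S'$ with those weights. Taking the inner product with $\mathbf e(J)$ finishes the proof. ∎

**Lemma B.2 (A filter for fixed noise).** For fixed $\kappa>1$ and $\delta\to0$, there is a $(\kappa,\delta^{1-2\kappa-o(1)},3\delta)$-filter on $\mathbb R^2$.

*Proof.* Constants in this proof may depend on $\kappa$. Put $\ell=\log(1/\delta)$ and $\Omega^2=2\ell+6\log\ell$. Let $\chi$ be a smooth radial function equal to one on $|z|\le\Omega$ and zero on $|z|\ge\Omega+1$, with derivatives up to order four bounded by $C$. Let $k_0$ have Fourier transform $e^{\tau^2|z|^2/2}\chi(z)$. Let $\varrho$ be the probability density proportional to $(1+|y|^2)^{-2}$.

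The transform of $k_0*\phi_\kappa-\phi$ is $(\chi-1)e^{-|z|^2/2}$. Applying $(1-\Delta)^2$ to the two transforms and inverting gives
$$|k_0|\le C\Omega^6e^{\tau^2(\Omega+1)^2/2}\varrho,\qquad |k_0*\phi_\kappa-\phi|\le C\Omega^4e^{-\Omega^2/2}\varrho\le C\delta\varrho/\ell .$$

Take $k=(1-\delta)k_0+\delta\varrho$. Since $\varrho*\phi_\kappa\asymp\varrho$, for small $\delta$ we have $\varpi\ge\delta\varrho/C$ and $\|\varpi-\phi\|_1\le3\delta$. Also $|k|\le B\varrho$ with $B=\delta^{-\tau^2-o(1)}$. By Jensen's inequality,
$$\int(\mathcal K\psi)^2\phi_\kappa\le B^2\int\psi^2(\varrho*\phi_\kappa)\le CB^2\delta^{-1}\int\psi^2\varpi .\qquad∎$$

**Lemma B.3 (A filter for light noise).** There is an absolute constant $\Lambda_0$ with the following property. If $\delta$ is small, $\ell=\log(1/\delta)$ and $\tau^2=1/(\ell\log^2\ell)$, then a $(\kappa,\Lambda_0,6\delta)$-filter on $\mathbb R^2$ exists.

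*Proof.* It suffices to construct a $(\kappa,C,3\delta)$-filter on $\mathbb R$ and take its product with itself. We may assume $\kappa\le2$ and $\ell\ge16$.

**Step 1: A bounded analytic multiplier.** Put $\Omega=4\sqrt\ell$, $d=\lceil3\ell\rceil$ and
$$\mathcal E(z)=\tfrac12\tau^2z^2\{1-\tanh^{2d}(z/\Omega)\}.$$
If $\operatorname{Re}u\ge0$ and $|\operatorname{Im}u|\le\pi/4$, then $\operatorname{Re}e^{-2u}\ge0$. It follows that $|\tanh u|\le1$ and $|1-\tanh u|\le2e^{-2\operatorname{Re}u}$. Since $\mathcal E$ is even, on the strip $|\operatorname{Im}z|\le\pi\sqrt\ell$ we obtain, with $x=|\operatorname{Re}z|/\Omega$,
$$|\mathcal E(z)|\le\tau^2\Omega^2(1+x^2)\min(1,2de^{-2x})\le C\tau^2\Omega^2\log^2d\le C.\tag{4}$$

Thus $e^{\mathcal E}-1$ is analytic and decays exponentially along the strip. Shifting the inversion contour shows that it is the Fourier transform of a real even function $k_1$ with $|k_1(y)|\le C_\delta e^{-\pi\sqrt\ell|y|}$. Let $k_0$ be the unit mass at zero plus $k_1(y)\,dy$. It has total mass one and transform $e^{\mathcal E}$.

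**Step 2: Bias and positivity.** The transform of $k_0*\phi_\kappa-\phi$ is
$$e^{-z^2/2}\big[\exp\{-\tfrac12\tau^2z^2\tanh^{2d}(z/\Omega)\}-1\big].$$
Consider $z=x\pm\mathrm i$. If $|x|\le\Omega/2$, then $|\tanh(z/\Omega)|^2\le\tan^2(0.6)<1/2$ and $\tau^2|z|^2\le C$. The transform is then at most $C2^{-d}e^{-x^2/2}$ in modulus. If $|x|>\Omega/2$, it is at most $Ce^{-x^2/2}$ by (4). Inversion along these two lines gives
$$|k_0*\phi_\kappa(y)-\phi(y)|\le C(2^{-d}+e^{-\Omega^2/8})e^{-|y|}\le C\delta^2e^{-|y|}.$$

Take $k=(1-\delta)k_0+\delta\,\mathrm{La}_1$. Since $\mathrm{La}_1*\phi_\kappa\asymp e^{-|y|}$, for small $\delta$,
$$\varpi(y)\ge\{\phi(y)+\delta e^{-|y|}\}/C,\qquad\|\varpi-\phi\|_1\le3\delta.\tag{5}$$

**Step 3: Exponential weights.** Let $\mathcal K_0$ be the operator of $k_0$, and put $b=6\sqrt\ell$. Since $b/2<\pi\sqrt\ell$, the measures $e^{\pm bz/2}k_0(dz)$ are finite. Their Fourier transforms are bounded by $C$, by (4). If $\psi$ is bounded and supported on $[0,\infty)$, Plancherel's theorem gives
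$$\int(\mathcal K_0\psi)^2e^{-b|y|}\le\int(\mathcal K_0\psi)^2e^{-by}\le C\int\psi^2e^{-b|y|}.$$
The negative half-line is symmetric. Splitting a general bounded $\psi$ at zero gives $\int(\mathcal K_0\psi)^2\mathrm{La}_b\le C\int\psi^2\mathrm{La}_b$.

The operator commutes with translations, so the same inequality holds for every translate of $\mathrm{La}_b$. Averaging the translates gives
$$\int(\mathcal K_0\psi)^2\bar\phi\le C\int\psi^2\bar\phi,\qquad\bar\phi=\phi_\kappa*\mathrm{La}_b.\tag{6}$$

**Step 4: Comparison of weights.** From $\phi_\kappa(y+z)+\phi_\kappa(y-z)\ge2\phi_\kappa(y)e^{-z^2/2}$ we get $\bar\phi\ge\phi_\kappa/C$.

For an upper bound, note that $\int e^{\theta z}\mathrm{La}_b(z)\,dz\le4/3$ when $|\theta|\le b/2$. If $|y|\le b/2$, the inequality $\phi_\kappa(y-z)\le\phi_\kappa(y)e^{yz/\kappa}$ gives
$$\bar\phi(y)\le\tfrac43\phi_\kappa(y)\le\tfrac43e^{\tau^2b^2/8}\phi(y)\le C\phi(y).$$
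If $y>b/2$, use $\phi_\kappa(u)\le e^{\kappa\theta^2/2-\theta u}$ with $\theta=b/(2\kappa)$. This gives
$$\bar\phi(y)\le\tfrac43e^{-by/(4\kappa)}\le\tfrac43e^{-by/8}\le\tfrac43\delta e^{-y}.$$
By symmetry and (5), $\bar\phi\le C\varpi$ everywhere.

Hence (6) implies $\int(\mathcal K_0\psi)^2\phi_\kappa\le C\int\psi^2\varpi$. By Jensen's inequality, the Laplace part of $k$ contributes at most $\delta^2\int\psi^2(\mathrm{La}_1*\phi_\kappa)\le C\int\psi^2\varpi$. This proves (2). ∎

**The selection problem used for the negative results.** Give every participant the same schedule, so that $A_i=A$. Take $m_1=0$ and $m_2(x)=v(x)/\sqrt{A_{22}}$. Let $\mathbf u$ be the unit vector $A^{1/2}(0,1)^\top/\sqrt{A_{22}}$. Then
$$g_i=\mathbf u^\top G_i\sim N\{v(X_i),1\}$$
is sufficient. For a fixed design, the law of any output of the randomization given $g$ therefore does not depend on $v$.

Let the covariates be independent. The third is uniform on $[0,1]$, and all others are uniform signs. Divide $[0,1]$ into $100N^2$ equal cells, and let $c_i$ be the cell containing $X_{i3}$. Call a design *separated* if the $c_i$ are distinct. This has probability at least $1-1/200$.

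Suppose that $f_+$ and $f_-$ are probability densities with
$$f_\pm*\phi=q(1\pm h),\qquad I=\int qh^2.\tag{7}$$
For a fixed design, $s\in[-1,1]^N$ and $\vartheta\in\mathbb R^N$, let $Q_{s,\vartheta}$ be the law of $U$ when the variables $g_i-\vartheta_i$ are independent with densities $q(1+s_ih)$.

**Lemma B.4 (Reduction to testing).** Let $n\le N$ and $nI\ge200$. Let the $s_i$ be i.i.d. uniform signs and, independently, let the $\vartheta_i$ be i.i.d. with some fixed law. Suppose that
$$\mathbb E\,d_{\rm TV}(Q_{s,\vartheta},Q_{0,\vartheta})\le1/20\tag{8}$$
for every design in a set of separated designs that has probability at least $0.99$. Then $n_\epsilon(\mathcal R)<n$.

*Proof.* A *key* assigns a sign $\varsigma_c$ and a shift $\vartheta_c$ to each cell $c$. Given a key and $j\in\{1,2\}$, define a prior on $v$ by
$$v(x)=\vartheta_c+\xi_{c,x_j}\quad\text{when }x_3\text{ lies in cell }c,$$
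where the $\xi_{c,\pm1}$ are independent with densities $f_{\pm\varsigma_c}$. The active set is $\{j,3\}$ almost surely. On a separated design, the marginal law of $U$ is $Q_{s,\vartheta}$ with $s_i=\varsigma_{c_i}X_{ij}$ and $\vartheta_i=\vartheta_{c_i}$.

First draw the key at random, with i.i.d. signs and shifts. For each separated design and each $j$, the pair $(s,\vartheta)$ then has the law in (8). Hence some fixed key makes the total variation distance at most $1/20$ on average over $j$ and over the given set of designs. Fix that key.

For every set $S$,
$$\tfrac12\big\{F_1(S,\{1,3\})+F_1(S,\{2,3\})\big\}\le\frac{\min(|S|+1,4)}{|S|+2}\le\frac45 .$$
The law $Q_{0,\vartheta}$ does not depend on $j$. Therefore every selector based on $(\mathcal D_N,U)$ has expected score, averaged over $j$ and the prior, at most $0.8+0.05+0.01=0.86$.

With $n$ unperturbed participants, compute
$$\sum_{i\le n}\varsigma_{c_i}(X_{i1}-X_{i2})\,h(g_i-\vartheta_{c_i}).$$
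Select $\{1,3\}$ if the sum is positive and $\{2,3\}$ otherwise. Given distinct cells, the summands are i.i.d. under the prior. Their mean is $I$ if $j=1$ and $-I$ if $j=2$, and their second moment is $2I$.

By Chebyshev's inequality, the error probability is at most $2/(nI)\le0.01$. Allowing for repeated cells, the average score is at least $0.985$. The gap between the two averages exceeds $1/10$, so the property in Definition 2.1 fails at $n$. ∎

**Lemma B.5 (A rapidly oscillating pair).** For all large $n$, there are densities satisfying (7) with $|h|\le1/2$, $I=200/n$ and
$$qh=-\Psi'+r,\qquad\int\frac{\Psi^2}q\le\frac{CI}{L_n},\qquad\int\frac{r^2}q=o\Big(\frac I{L_n}\Big).$$
Here $\Psi$ is the convolution of $\phi$ with an integrable function, and $\Psi^2/q$ has Gaussian tails.

*Proof.* Put $d=\lfloor(\log n)/10\rfloor$, $a=\sqrt d$, $\lambda=(\log d)/8$ and $\rho=\tanh2\lambda$. Then $1-\rho\ge d^{-1/2}$.

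**Step 1: Approximating a sine.** For real $x$, expand
$$\exp\{\tfrac12x\arctan z\}=\sum_{k\ge0}\alpha_k(x)z^k,\qquad|z|<1 .$$
Since $|\operatorname{Re}\arctan z|<\pi/4$, Cauchy's estimate gives $|\alpha_k(x)|\le e^{\pi|x|/8}$. The function $\alpha_k$ is real and has the parity of $k$. At $z=\mathrm i\rho$, the series equals $e^{\mathrm i\lambda x}$. Hence $P(x)=\operatorname{Im}\sum_{k<d}\alpha_k(x)(\mathrm i\rho)^k$ is odd and
$$|P(x)-\sin\lambda x|\le\frac{\rho^d}{1-\rho}e^{\pi|x|/8}\le\sqrt d\,e^{-\sqrt d}e^{\pi|x|/8}.\tag{9}$$
Cauchy's formula on $|z|=1/2$ also gives $P(x)=\operatorname{Im}\int e^{ux}\,\Xi(du)$. Here $\Xi$ is a complex measure supported in $|u|\le1$, with total variation at most $2^d$.

**Step 2: Mixing densities.** For complex $z$, convolving $e^{-z^2}\phi(v)e^{2zv}$ with $\phi$ gives $\phi_2(y)e^{zy}$. Define
$$f_0(v)=e^{-2d}\phi(v)\cosh(2av),\qquad f_1(v)=\phi(v)\operatorname{Im}\int e^{-du^2+2auv}\,\Xi(du),$$
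where $-du^2$ in the exponent means $-d\cdot u^2$. The function $f_0$ is a probability density, and
$$q(y):=f_0*\phi(y)=e^{-d}\phi_2(y)\cosh(ay),\qquad f_1*\phi(y)=\phi_2(y)P(ay).$$
Because $P$ is odd, $\int f_1=0$. Moreover, $|f_1|\le2^{d+1}e^{3d}f_0$.

For $0<\eta\le\eta_0:=2^{-d-2}e^{-3d}$, the functions $f_\pm=f_0\pm\eta f_1$ are therefore densities. They satisfy (7) with $qh=\eta\phi_2(y)P(ay)$ and $|h|\le1/2$.

**Step 3: Norms.** For any function $\psi$, the substitution $x=ay$ gives
$$\int\frac{\{\eta\phi_2(y)\psi(ay)\}^2}{q(y)}\,dy=\frac{\eta^2e^d}a\int\frac{\psi(x)^2\phi_2(x/a)}{\cosh x}\,dx.\tag{10}$$
Take $\psi=P$. Since $\pi/4<1$, the error in (9) is negligible in the last integral. By dominated convergence and the Riemann–Lebesgue lemma, that integral tends to $\pi\phi_2(0)/2$.

Thus $I\asymp\eta^2e^d/a$. At $\eta=\eta_0$, this quantity equals $4^{-d-2}e^{-5d}/\sqrt d$, which exceeds $n^{-0.7}$ for large $n$. We can therefore choose $\eta\le\eta_0$ so that $I=200/n$.

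Put $\omega=a\lambda$, so that $\omega^2\asymp L_n$, and let $\Psi(y)=\eta\phi_2(y)\cos(\omega y)/\omega$. The convolution identity in Step 2 shows that $\Psi$ has the required form. By (10), $\int\Psi^2/q\le CI/\omega^2$. Finally, with $x=ay$,
$$r=qh+\Psi'=\eta\phi_2(y)\Big\{P(x)-\sin\lambda x-\frac{x\cos\lambda x}{2a\omega}\Big\}.$$
By (9) and (10), $\int r^2/q\le CI\{de^{-2\sqrt d}+(a\omega)^{-2}\}=o(I/\omega^2)$. ∎

### B.3 Proof of Theorem 3.1

**Step 1: Lower bound.** Apply Lemmas B.1 and B.2 with $K=N$, taking $\delta=\epsilon/(6n)$ in Lemma B.2. The error is at most $\epsilon$ once $N\ge4\Lambda n/\epsilon^2=n^{2\kappa+o(1)}$. Hence $n_\epsilon\ge N^{1/(2\kappa)-o(1)}$.

**Step 2: Upper bound.** Put $b=\log n$ and $f_\pm(v)=\phi_b(v)(1\pm\sin\omega v)$. Gaussian conditioning gives, for $u>0$,
$$f_\pm*\phi_u(y)=\phi_{b+u}(y)\Big\{1\pm a_u\sin\frac{\omega by}{b+u}\Big\},\qquad a_u^2=\exp\Big(-\frac{\omega^2bu}{b+u}\Big).$$
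Choose $\omega$ so that $a_1^2=800/n$. For large $n$, (7) holds with $I\ge a_1^2/4=200/n$. At the fission noise level,
$$a_\kappa^2=(800/n)^{\kappa-\kappa(\kappa-1)/(b+\kappa)}\le e^{\kappa(\kappa-1)}(800/n)^\kappa .$$

Take $\vartheta=0$. By sufficiency, the $\chi^2$ divergence of $Q_{s,0}$ from $Q_{0,0}$ is at most $(1+a_\kappa^2)^N-1$. For $n=\lceil C_\tau N^{1/\kappa}\rceil$ with $C_\tau$ large, this is at most $1/100$. Since $d_{\rm TV}\le\frac12\sqrt{\chi^2}$, condition (8) holds. Also $n\le N$ for large $N$, so Lemma B.4 completes the proof. ∎

### B.4 Proof of Theorem 4.1

Given the design and the $\tau_i$, the responses $Y^{\rm sel}$ and $Y^{\rm inf}$ are jointly Gaussian and uncorrelated, hence independent. The $Y_i^{\rm inf}$ have means $Z_im(X_i)$ and covariances $(1+\tau_i^{-2})\Sigma_i$. For each $i$,
$$\mathbb E\tau_i^{-2}\le(N_*/N)\tau_*^{-2}+(1-\gamma)w\le w .$$
This proves (a). It also verifies the unbiasedness and variance conditions of Assumptions 2 and 3.

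For (b), use only the $N_*$ lightly perturbed participants. They are i.i.d. because they were chosen independently of the data. Apply Lemma B.3 with $\delta=N^{-2}$, and then Lemma B.1 with $K=N_*$ and $n=\lfloor\epsilon^2N_*/(4\Lambda_0)\rfloor$. The error is at most $\epsilon/2+6/N\le\epsilon$ for large $N$. Since $N_*\sim\gamma wN/(2L_N)$, part (b) follows. ∎

### B.5 Proof of Theorem 4.2

We verify (8) for the pair in Lemma B.5. Fix a separated design. The covariate vectors are distinct, so $\nu$ ranges over all of $\mathbb R^{2N}$. In the submodel of Lemma B.4, $v=(v(X_1),\dots,v(X_N))$ ranges over all of $\mathbb R^N$.

**Step 1: A common consequence of the two assumptions.** We show that there is a random vector $\zeta\in\mathbb R^N$ such that the law of $(U,\zeta)$ given $g$ is free of $v$, and
$$\mathbb E_v(g-\zeta\mid U)=v,\qquad\mathbb E_v\|\zeta\|^2\le2wN\quad\text{for all }v.\tag{11}$$

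Under Assumption 2, completeness of the Gaussian location family gives $\mathbb E(\widetilde G\mid G)=G$. Hence
$$\mathbb E\|\widetilde G-G\|^2=\mathbb E\|\widetilde G-\nu\|^2-2N\le2wN.$$
Take $\zeta_i=\mathbf u^\top(G_i-\widetilde G_i)$.

Under Assumption 3, consider the nonconstant columns $x_j\in\{-1,1\}^N$ with $j\ge4$. The corresponding one-covariate models have full rank. With probability tending to one,
$$(p-3)^{-1}\textstyle\sum_jx_jx_j^\top\succeq I_N/2.\tag{12}$$
Indeed, the average over all columns $j\ge4$ has expected squared Frobenius distance $N(N-1)/(p-3)$ from $I_N$. The constant columns contribute expected trace $N2^{1-N}$. Restrict attention to designs satisfying (12).

Let $B_j$ be the last coordinate of $H_M\widehat\beta_M/\sqrt{A_{22}}$ for $M_I=M_S=\{j\}$. Then $\mathbb E_v(B_j\mid U)=x_j^\top v$ and $\operatorname{Var}_v(B_j)\le(1+w)N$. Replace $B_j$ by $\mathbb E(B_j\mid g,U)$, which preserves both properties.

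Suppose that $\sum_j\alpha_jx_j=0$. Then $\mathbb E_v\{T(U)\sum_j\alpha_jB_j\}=0$ for all $v$ and all bounded $T$. By completeness, $\sum_j\alpha_jB_j$ is orthogonal to every product of bounded functions of $g$ and of $U$. It is a function of $(g,U)$, so it vanishes almost surely.

Consequently $B_j=x_j^\top(g-\zeta)$ for a single vector $\zeta$. The $x_j$ span $\mathbb R^N$, so $\mathbb E_v(g-\zeta\mid U)=v$. Completeness also gives $\mathbb E_v(x_j^\top\zeta)^2=\operatorname{Var}_v(B_j)-N\le wN$. Averaging over $j$ and using (12) proves (11).

**Step 2: An integration-by-parts identity.** Let $0\le T\le1$ be measurable, and define
$$\psi(y)=\mathbb E\{T(U)\mid g=y\},\qquad\chi_i(y)=\mathbb E\{T(U)\zeta_i\mid g=y\}.$$
By (11),
$$\frac{\partial}{\partial v_i}\mathbb E_vT(U)=\mathbb E_v\{T(U)(g_i-v_i)\}=\mathbb E_v\{T(U)\zeta_i\}.$$
Integrate this identity in $v$ against a finite signed measure. Fubini's theorem applies because the moment bound in (11) is uniform in $v$. We obtain
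$$-\int\psi\,\partial_i\Phi=\int\chi_i\Phi\tag{13}$$
whenever $\Phi$ is the convolution of a finite signed measure on $\mathbb R^N$ with $\phi$.

**Step 3: Interpolating between the two laws.** For $\theta\in[0,1]$, consider $Q_{\theta s,\vartheta}$ and put $z_i=g_i-\vartheta_i$. The derivative in $\theta$ of the density of $g$ is
$$\sum_is_i\{-\Psi'(z_i)+r(z_i)\}\prod_{k\ne i}q(z_k)\{1+\theta s_kh(z_k)\}.$$
Apply (13) to each term containing $\Psi'$, with $\Phi$ equal to $\Psi(z_i)$ times the displayed product. This gives
$$\frac d{d\theta}\mathbb ET(U)=\mathbb E\Big\{T(U)\sum_iV_i\Big\},\qquad V_i=\frac{s_i}{1+\theta s_ih(z_i)}\cdot\frac{\zeta_i\Psi(z_i)+r(z_i)}{q(z_i)} .$$
Integrate in $\theta$, take the supremum over $T$, and then average over $(s,\vartheta)$. We get
$$\mathbb E\,d_{\rm TV}(Q_{s,\vartheta},Q_{0,\vartheta})\le\int_0^1\Big\{\mathbb E_\theta\Big(\sum_iV_i\Big)^2\Big\}^{1/2}d\theta,\tag{14}$$
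where $\mathbb E_\theta$ includes the randomness of the signs and shifts.

**Step 4: Averaging over the signs.** Under $\mathbb E_\theta$, the $z_i$ are i.i.d. with density $q$ and are independent of $\vartheta$. The randomization depends on $(s,\vartheta)$ only through $g$. Given $(g,\vartheta,\zeta)$, the signs are therefore independent, with $s_i=\pm1$ having probabilities $\{1\pm\theta h(z_i)\}/2$.

The first factor of $V_i$ thus has conditional mean zero and conditional second moment $\{1-\theta^2h(z_i)^2\}^{-1}\le4/3$. All cross terms vanish, even when the randomization acts jointly across participants. Hence
$$\mathbb E_\theta\Big(\sum_iV_i\Big)^2\le\frac83\sum_i\mathbb E_\theta\Big\{\zeta_i^2\frac{\Psi(z_i)^2}{q(z_i)^2}\Big\}+\frac83N\int\frac{r^2}q.\tag{15}$$

**Step 5: Averaging over the shifts.** Give the shifts density $\mathrm{La}_b$. Given $g$, the variable $z_i$ is independent of $\zeta$ and has density proportional to $q(z)e^{-b|g_i-z|}$. By the triangle inequality,
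$$\mathbb E_\theta\Big\{\frac{\Psi(z_i)^2}{q(z_i)^2}\,\Big|\,g\Big\}\le\frac{\int(\Psi^2/q)\,e^{b|z|}\,dz}{\int q\,e^{-b|z|}\,dz}\le2\int\frac{\Psi^2}q .$$
The last inequality holds for a small enough $b>0$ that depends only on $n$.

The marginal law of $g$ is a Gaussian location mixture, so (11) gives $\mathbb E_\theta\|\zeta\|^2\le2wN$. By (15) and Lemma B.5, for $n\ge n_0(w)$,
$$\mathbb E_\theta\Big(\sum_iV_i\Big)^2\le\frac{CwN}{nL_n}.$$

**Step 6: Conclusion.** Take $n=\lceil C_0wN/L_N\rceil$. For large $N$, we have $n_0(w)\le n\le N$ and $L_n\ge L_N/2$. A large absolute constant $C_0$ then makes the right side of (14) at most $1/20$. The separated designs, restricted to those satisfying (12) under Assumption 3, have probability at least $0.99$ for large $N$. Lemma B.4 gives $n_\epsilon(\mathcal R)<n$, which proves the theorem. Corollary 4.3 follows by combining it with Theorem 4.1. ∎

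## References

Bizeul, P. and Klartag, B. (2025). Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv preprint.

Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62, 441–444.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli* 14, 562–579.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* 35, 1419–1455.

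Lei, H., Zhang, Q. and Cao, H. (2026). Selective inference in growth curve models. arXiv:2609.19573.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association* 120, 135–146.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv preprint.

Natarajan, N., Dhillon, I., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *Advances in Neural Information Processing Systems* 26.

Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

Nevai, P. and Totik, V. (1986). Weighted polynomial inequalities. *Constructive Approximation* 2, 113–127.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

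Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics* 46, 679–710.
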